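# A Sharp Noise Threshold for Sufficient Dimension Reduction with Frobenius-Bounded Sigmoidal StoNets

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic neural network (StoNet) of Liang, Sun and Liang adds Gaussian noise to every hidden unit and uses the last hidden layer for sufficient dimension reduction. Its theory takes the noise in the early layers to be exponentially small in the depth $h$. We determine how large the noise can be when the weights are chosen optimally. Fix a noise level $\sigma$ and a bounded, symmetric, S-shaped activation $\psi$ such as tanh. Bound the Frobenius norm of every hidden weight matrix, except the first and the last, by $r$, and put $\rho=r\,\mathbb E\psi'(\sigma\xi)$ with $\xi\sim N(0,1)$. Suppose that the response depends on the input and has a conditional density or mass function. Then the least width at which the last hidden layer can be sufficient, up to a fixed small error, is of order $\log h$ if $\rho>1$, $h^2$ if $\rho=1$, and $\rho^{-2h}$ if $\rho<1$. Under a spectral norm bound the threshold moves. At every noise level, logarithmic width then suffices for some $\rho<1$, while exponential width is necessary once $\sigma\ge 9r/8$. The exact spectral threshold is left open.

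## 1 Introduction

Let $X\in\mathbb R^p$ be an input and $Y$ a response. Sufficient dimension reduction (SDR) looks for a low-dimensional predictor $Z$, computed from $X$, that satisfies
$$Y\perp\!\!\!\perp X\mid Z. \tag{1}$$
The classical methods take $Z$ to be linear in $X$ [2], and a nonlinear theory is given in [3].

Liang, Sun and Liang [1] proposed taking $Z$ to be the last hidden layer of a StoNet, a feedforward network with Gaussian noise added to every pre-activation. The noisy layers form a Markov chain, which gives (1) under the law of the network itself. To make this relevant to data, [1] compares the StoNet with a noiseless network under a small-noise condition. For $h$ hidden layers with widths $d_k$ and noise levels $\sigma_k$, Assumption A1(v) of [1] requires
$$d_{h+1}\Big(\prod_{i=k+1}^h d_i^2\Big)d_k\,\sigma_k^2=o(1/h),\qquad k=1,\dots,h. \tag{2}$$
The same condition is used in later work [4]. It makes $\sigma_1$ exponentially small in $h$ as soon as each layer has two units.

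Condition (2) is meant to control all weights at once, whereas SDR needs only one good choice of weights. We therefore ask how large the noise can be before no choice works. The weights must be bounded for this to be a question, since large weights can make any fixed noise negligible. The parameter space in [1] lies in a Euclidean ball, and we impose such a bound on each interior layer.

**Our contribution.** For bounded sigmoidal activations (Assumption A1 below) and a fixed noise level, we prove three results.

1. Under a Frobenius norm bound, we find the exact noise threshold. We also find the minimal width, up to constant factors, on both sides of the threshold and at the threshold itself. These orders are the same for every data law that satisfies the mild Assumption A2.
2. Under a spectral norm bound, we construct networks of logarithmic width that work strictly beyond that threshold.
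3. Under the spectral bound, we prove an exponential lower bound on the width whenever a squared maximal correlation, computed for a single neuron, is below $1/2$. The constant $1/2$ is optimal.

**Other related works.** Reliable computation by replication and periodic restoration goes back to von Neumann [5], and our constructions use this idea. Evans and Schulman [6] gave impossibility bounds for noisy Boolean circuits of bounded fan-in, and Zhou et al. [7] treated noisy binary neurons. The closest question is that of Makur, Mossel and Polyanskiy [8]. They found the threshold for carrying one bit through a random layered graph of majority gates with logarithmic layer size, and left its optimality among all gates as a conjecture. In our model, the converse covers every admissible network.

For analog networks with Gaussian noise, Maass and Sontag [9] and He and Goldfeld [10] bound the contraction of each layer. Such coefficients approach one as the width grows. In our setting they give a lower bound of order $\log h$ at every noise level, so they detect no threshold. Mean-field calculations [11, 12] concern random weights and do not bound the best weights.

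Our three regimes parallel the mixing times of the Curie–Weiss model [13], which resembles a network with all weights equal. Results for general couplings [14, 15] use reversibility with respect to a Gibbs measure. A StoNet has signed, asymmetric weights that change from layer to layer, and there is no such measure. Our Frobenius lower bounds start from Dobrushin-type contraction [16] and coupling by a change of measure [17, 18]. The layers can be expansive in mean square, and the main step is to pay for this expansion with a fourth-order contraction of first moments.

## 2 StoNet with Nonvanishing Noise

This section defines the model, states the main theorem, and splits it into a lower bound and a construction. The proofs are in the supplementary material.

### 2.1 The Model

A StoNet with $h\ge3$ hidden layers and noise level $\sigma>0$ is given by
$$Y_1=b_1+w_1X+\sigma e_1,\qquad Y_l=b_l+w_l\Psi(Y_{l-1})+\sigma e_l,\quad l=2,\dots,h. \tag{3}$$
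Here $\Psi$ applies the activation $\psi$ to each coordinate. The vectors $e_l\sim N(0,I_{d_l})$ are independent of each other and of $(X,Y)$. The predictor is $Z=Y_h$, which has a fixed dimension $q\ge1$. It is obtained by a forward pass, as it must be for a new input whose response is unknown.

The *width* is $d=\max_{l<h}d_l$. We call $w_2,\dots,w_{h-1}$ the *interior* matrices and bound their norms by $r>0$. The matrices $w_1$ and $w_h$ and all biases are unrestricted.

**Assumption A1.** The activation $\psi$ is odd and continuously differentiable, $|\psi|\le1$, and $\psi'$ is positive and strictly decreasing on $[0,\infty)$.

**Assumption A2.** The random vectors $X$ and $Y$ are not independent, and $P_{XY}\ll P_X\otimes P_Y$.

Assumption A1 covers tanh and erf. It also covers the logistic sigmoid once the constant $1/2$ is moved into the biases. It excludes ReLU. The absolute continuity in Assumption A2 holds whenever $Y$ is discrete or has a conditional density given $X$.

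We measure the failure of (1) by
$$\mathcal E(Z)=\mathbb E\,\|P_{Y|X}-P_{Y|Z}\|_{\rm TV}.$$
Since $P_{Y|X,Z}=P_{Y|X}$, this vanishes exactly when (1) holds. A constant predictor has error $\mathcal E_0=\mathbb E\|P_{Y|X}-P_Y\|_{\rm TV}>0$.

For $0<\varepsilon<\mathcal E_0$, let $d_F(h,\varepsilon)$ be the least width of a StoNet that has $\mathcal E(Y_h)\le\varepsilon$ and whose interior matrices have Frobenius norm at most $r$. Define $d_{\rm op}(h,\varepsilon)$ in the same way with the spectral norm, so that $d_{\rm op}\le d_F$.

### 2.2 The Minimal Width

Throughout, $\xi$ and $\xi'$ are independent standard normal variables. Put
$$\phi(a)=\mathbb E\psi(a+\sigma\xi),\qquad L=\phi'(0)=\mathbb E\psi'(\sigma\xi),\qquad \rho=rL,$$
and
$$W(h)=\begin{cases}\log h,&\rho>1,\\ h^2,&\rho=1,\\ \rho^{-2h},&\rho<1.\end{cases}$$

**Theorem 2.1.** *Under Assumptions A1 and A2, fix $r,\sigma>0$ and $0<\varepsilon<\mathcal E_0$. There are constants $c,C>0$, not depending on $h$, such that*
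$$c\,W(h)\le d_F(h,\varepsilon)\le C\,W(h)\qquad\text{for all }h\ge3.$$

As $\sigma$ increases, $L$ decreases strictly from $\psi'(0)$ to $0$. So if $r\psi'(0)>1$, the equation $\rho=1$ has a unique root $\sigma_c(r)$, which depends on neither the depth nor the data. For the existence of an approximately sufficient predictor, (2) can thus be replaced by $\sigma<\sigma_c(r)$ at the cost of logarithmic width. Any $\sigma>\sigma_c(r)$ costs exponential width.

### 2.3 A Lower Bound and a Matching Construction

The dependence of the network on its input is measured by
$$\tau=\sup_{x,x'}\big\|P_{Y_{h-1}|X=x}-P_{Y_{h-1}|X=x'}\big\|_{\rm TV}.$$
Both $P_{Z|Y}$ and $P_Z$ are mixtures of the laws $P_{Z|X=x}$. Hence
$$\mathbb E\|P_{Y|Z}-P_Y\|_{\rm TV}=\mathbb E\|P_{Z|Y}-P_Z\|_{\rm TV}\le\tau,$$
and the triangle inequality gives
$$\mathcal E(Y_h)\ge\mathcal E_0-\tau. \tag{4}$$

**Theorem 2.2.** *Under Assumption A1, for every $\delta>0$ there is $c=c(\psi,r,\sigma,\delta)>0$ with the following property. Every StoNet with interior Frobenius norms at most $r$ and width $d\le c\,W(h)$ has $\tau\le\delta$.*

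Such a network is barely better than a constant predictor. Any output layer attached to it is also nearly independent of $X$. So (1) holds under the network's own law only in a nearly trivial way.

**Theorem 2.3.** *Under Assumption A1, let $X$ have any law, let $J=J(X)\in\{1,\dots,K\}$ be measurable, and let $\delta>0$. There is $C$ such that for every $h\ge3$, some StoNet with $q=1$, interior Frobenius norms at most $r$ and width at most $C\,W(h)$ satisfies*
$$P\big(|Y_h/\Lambda-J|\ge1/2\big)\le\delta$$
*for a constant $\Lambda>0$.*

Theorem 2.1 follows by taking $J$ to index a fine partition of $\mathbb R^p$.

**Remark 1.** Our lower bounds also hold when the layers have different noise levels, all at least $\sigma$. Condition on the surplus noise, which then acts as a bias.

**Remark 2.** The threshold is the same for the single Euclidean ball $\sum_{l=2}^{h-1}\|w_l\|_F^2\le r^2(h-2)$. The networks of Theorem 2.3 lie in this ball, and every network in it has $\tau\le dr\rho^{h-3}/\sigma$ (Section S2).

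## 3 StoNet with Bounded Spectral Norms

### 3.1 Passing the Threshold

Theorem 2.3 uses only interior matrices of rank one, for which the two norms agree. For Ising models with positive semidefinite couplings, the mean-field threshold remains valid under a spectral norm bound [14]. Both facts suggest that $\rho=1$ should also be the threshold for $d_{\rm op}$. This is false at every noise level. Define
$$\chi=\operatorname{Cov}\big(\phi'(r\psi(\sigma\xi)),\ \psi'(\sigma\xi)\big).$$

**Theorem 3.1.** *Under Assumptions A1 and A2, let $0<\varepsilon<\mathcal E_0$. Then $\chi>0$, and $d_{\rm op}(h,\varepsilon)\asymp\log h$ whenever*
$$\rho^4+r^4\chi^2>1. \tag{5}$$
*In particular, for every $\sigma>0$ and all $r<1/L$ close enough to $1/L$, the width $d_{\rm op}$ is logarithmic in $h$ while $d_F$ is exponential.*

The reason is that shifting the input of a neuron changes the shape of its output distribution as well as its mean. Averaging many copies keeps only the mean. The deviations from the average lie in the orthogonal complement, so they can be passed on at no cost in spectral norm. Nonlinear neurons in the next layer then turn their skewness into additional signal.

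### 3.2 A Lower Bound

For random vectors $U$ and $V$, let
$$R^2(U,V)=\sup_f\frac{\operatorname{Var}\mathbb E[f(V)\mid U]}{\operatorname{Var}f(V)}$$
be the squared maximal correlation, which is symmetric in $U$ and $V$. With $S_a=\psi(a+\sigma\xi)$, put
$$\eta=\sup_{a\in\mathbb R}R^2(S_a,\ rS_a+\sigma\xi'),\qquad \kappa=\frac{\eta}{1-\eta}.$$

**Theorem 3.2.** *Under Assumption A1, every StoNet with interior spectral norms at most $r$ satisfies*
$$\tau\le\frac r\sigma\sqrt{d_1}\;\kappa^{(h-3)/2}, \tag{6}$$
*whatever the widths of the other layers. Moreover, with $s=r^2/\sigma^2$,*
$$\kappa\le\min\Big\{r^2\psi'(0)^2,\ \sqrt{(1+s)e^s}-1\Big\}. \tag{7}$$

By (4) and (6), $d_{\rm op}$ is exponential in $h$ whenever $\eta<1/2$. By (7), this includes all $\sigma\ge9r/8$, because $(1+s)e^s<3.95$ at $s=64/81$.

## 4 The tanh Network

Take $\psi=\tanh$. Then $\sigma L\to\sqrt{2/\pi}$ as $\sigma\to\infty$, so $\sigma_c(r)\sim\sqrt{2/\pi}\,r$ for large $r$. Theorem 3.2 shows that the tolerable noise is of order $r$ under the spectral bound too. The mean-square contraction condition $r^2\,\mathbb E\psi'(\sigma\xi)^2<1$ would need $\sigma$ of order $r^2$.

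For tanh, $\rho\le1/2$ implies $\kappa<1$. Indeed, if $\kappa\ge1$, then (7) forces $r\ge1$ and $\sigma<9r/8$. From $\cosh x\le e^{x^2/2}$ we get $L\ge(1+2\sigma^2)^{-1/2}$, and so $\rho^2>32/113>1/4$. For each fixed $\sigma$, the minimal widths therefore have the following orders.

| Range of $\rho=rL$ | Frobenius bound | Spectral bound |
|---|---|---|
| $\rho>1$ | $\log h$ | $\log h$ |
| $\rho=1$ | $h^2$ | $\log h$ |
| $\rho<1$, close enough to $1$ | $\rho^{-2h}$ | $\log h$ |
| $\rho\le1/2$ | $\rho^{-2h}$ | $e^{\Theta(h)}$ |

This example also shows that the condition $\eta<1/2$ is optimal. For any $r>1$ and small enough $\sigma$ we have $\rho>1$, so logarithmic width suffices. Yet (7) gives $\eta\le r^2/(1+r^2)$, which tends to $1/2$ as $r\downarrow1$.

## 5 Conclusion

For sigmoidal StoNets with bounded interior Frobenius norms, the single number $\rho$ decides whether approximate sufficiency at depth $h$ costs logarithmic, quadratic or exponential width. Under a spectral bound the threshold is strictly different. For tanh we have placed it in $1/2\le\rho<1$, but have not determined it.

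These results concern what the model can represent. The lower bounds apply to the output of any training method that respects the norm bound, but we do not show that training finds our constructions. The constants in the upper bounds depend on the data law and may grow quickly with $p$ and $1/\varepsilon$.

# Supplementary Material

Section S1 records properties of $\phi$. Sections S2 and S3 prove the results of Section 2, and Section S4 proves those of Section 3. The constants $c,C>0$ may change from line to line, and never depend on the depth or the widths. We write $A_l=Y_l-\sigma e_l$ for the *mean input* of layer $l$.

## S1 The Smoothed Activation

Put $\omega(t)=2\phi(t/2)$ for $t\ge0$.

**Lemma S1.** *The function $\phi$ is smooth and odd, $\phi'$ is positive and strictly decreasing on $[0,\infty)$, and $|\phi(t)-Lt|\le C|t|^3$. The function $\omega$ is concave, $\omega(t)\le\min(Lt,2)$, and*
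$$|\phi(a)-\phi(a')|\le\omega(|a-a'|).$$
*There is $c_0>0$ such that for all $t\ge0$ and $s\in[0,1]$,*
$$\omega(t)^2\le L^2t^2-c_0L^{-2}\omega(t)^4, \tag{S1}$$
$$\omega(t)^2\le L^2\{(1-s)^2t^2+s^2/c_0\}. \tag{S2}$$

*Proof.* By Assumption A1, $\psi'(y)=\int\mathbf 1\{|y|<u\}\,\nu(du)$ for a nonzero finite measure $\nu$ on $(0,\infty)$. Let $\varphi$ be the $N(0,\sigma^2)$ density. Then
$$\phi''(a)=\int\{\varphi(a+u)-\varphi(a-u)\}\,\nu(du)<0\quad(a>0),\qquad \phi'''(0)=2\int\varphi'(u)\,\nu(du)<0.$$
The cubic bound is Taylor's theorem, since $\phi$ is odd and $\phi'''$ is bounded. As $\phi'$ is even and decreasing on $[0,\infty)$, its integral over an interval of length $t$ is largest for the centered interval, where it equals $\omega(t)$.

The function $t^{-2}\{L^2t^2/\omega(t)^2-1\}$ is continuous and positive on $(0,\infty)$. It has a positive limit at $0$ because $\phi'''(0)<0$, and at $\infty$ because $\omega$ is increasing and bounded. Let $c_0>0$ be its infimum, so that
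$$\omega(t)^2\le\frac{L^2t^2}{1+c_0t^2}.$$
Together with $t\ge\omega(t)/L$, this gives (S1). It also gives (S2), because its right side is the minimum over $s$ of the right side of (S2). $\square$

## S2 Proof of Theorem 2.2

### S2.1 A Coupling

Run one copy $(A_l,Y_l)$ of the network from the input $x$. Run a second copy from $x'$ with the same noise, and steer it towards the first. That is, given numbers $u_l\in[0,1]$ with $u_1=1$, set
$$Y_l'=A_l'+(1-u_l)\Delta_l+\sigma e_l,\qquad \Delta_l=A_l-A_l',$$
where $A_1'=b_1+w_1x'$ and $A_l'=b_l+w_l\Psi(Y_{l-1}')$ for $l\ge2$. Then $Y_l-Y_l'=u_l\Delta_l$, and $u_l=1$ means that there is no steering. Define
$$V_l=\mathbb E\|\Delta_l\|^2,\qquad D_l=\big(\mathbb E|\Delta_{l,j}|\big)_j,\qquad M_l=\max_j\omega(u_lD_{l,j}).$$
Note that $\|D_l\|^2\le V_l$, $M_l\le2$ and $V_2\le4r^2d$.

**Lemma S2.** *Let $c_1=c_0r^2/L^2$. For $2\le l\le h-2$,*
$$\|D_{l+1}\|^2\le\rho^2u_l^2\|D_l\|^2-c_1M_l^4, \tag{S3}$$
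$$V_{l+1}\le r^2\sum_j\mathbb E\,\omega(u_l|\Delta_{l,j}|)^2+2r^2M_l. \tag{S4}$$

*Proof.* Write $w=w_{l+1}$ and $U=\Psi(Y_l)-\Psi(Y_l')$, so that $\Delta_{l+1}=wU$. Let $\mathbb E_l$ and $\operatorname{Var}_l$ be conditional on $(A_l,A_l')$. Under this conditioning the $U_j$ are independent. Since $\psi$ is increasing, the sign of $U_j$ does not depend on $e_l$. Therefore
$$\mathbb E_l|U_j|=|\mathbb E_lU_j|\le\omega(u_l|\Delta_{l,j}|),$$
and Jensen's inequality gives $\mathbb E|U_j|\le\omega(u_lD_{l,j})$.

It follows that $D_{l+1,i}\le\sum_j|w_{ij}|\,\omega(u_lD_{l,j})$. By the Cauchy–Schwarz inequality,
$$\|D_{l+1}\|^2\le\|w\|_F^2\sum_j\omega(u_lD_{l,j})^2. \tag{S5}$$
Now (S1) gives (S3). For (S4), conditional independence gives
$$\mathbb E_l\|wU\|^2=\|w\,\mathbb E_lU\|^2+\sum_j\|w_{\cdot j}\|^2\operatorname{Var}_lU_j.$$
Take expectations and use $\mathbb E\operatorname{Var}_lU_j\le\mathbb EU_j^2\le2\mathbb E|U_j|\le2M_l$. $\square$

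The quantity $M_l$ is a loss in (S4) and a gain in (S3). The next lemma uses the gain to control the loss.

**Lemma S3.** *Let $\rho\le1$, $2\le k\le h-1$ and $T=h-k$. Suppose that, with no steering before layer $k$, we have $V_k\le V$ for all $x,x'$. Then*
$$\tau^2\le C\{V/T+(V/T)^{1/4}\},$$
*where $C$ depends only on $\psi$, $r$ and $\sigma$.*

*Proof.* Put $n_l=h-l$, and take $u_l=n_{l+1}/n_l=1-1/n_l$ for $k\le l\le h-1$. Since $u_{h-1}=0$, we have $Y_{h-1}'=Y_{h-1}$.

From layer $k$ onwards, the second copy is the ordinary network driven by $\tilde e_l=e_l+\Delta_l/(\sigma n_l)$. By induction, $\Delta_l$ is a function of $A_k$, $A_k'$ and $\tilde e_k,\dots,\tilde e_{l-1}$. Given these, $\tilde e_l$ is normal with mean $\Delta_l/(\sigma n_l)$ and identity covariance. If the $\tilde e_l$ were replaced by independent standard normal vectors, $Y'_{h-1}$ would have law $P_{Y_{h-1}|x'}$. The chain rule and the data processing inequality thus give
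$$\mathrm{KL}\big(P_{Y_{h-1}|x}\,\big\|\,P_{Y_{h-1}|x'}\big)\le\frac1{2\sigma^2}\sum_{l=k}^{h-1}\frac{V_l}{n_l^2}. \tag{S6}$$

By (S4), $\omega(t)\le Lt$ and $\rho\le1$,
$$\frac{V_{l+1}}{n_{l+1}^2}\le\frac{V_l}{n_l^2}+\frac{2r^2M_l}{n_{l+1}^2},\qquad k\le l\le h-2.$$
The increment at step $l$ enters $n_{l+1}$ terms of the sum in (S6). Hence
$$\sum_{l=k}^{h-1}\frac{V_l}{n_l^2}\le\frac VT+2r^2\sum_{l=k}^{h-2}\frac{M_l}{n_{l+1}}.$$
Dividing (S3) by $n_{l+1}^2$ and telescoping gives
$$\sum_{l=k}^{h-2}\frac{M_l^4}{n_{l+1}^2}\le\frac{V}{c_1T^2}.$$
By Hölder's inequality,
$$\sum_{l=k}^{h-2}\frac{M_l}{n_{l+1}}\le\Big(\frac V{c_1T^2}\Big)^{1/4}\Big(\sum_{n=1}^{T}n^{-2/3}\Big)^{3/4}\le3^{3/4}\Big(\frac V{c_1T}\Big)^{1/4}.$$
Insert these bounds in (S6) and apply Pinsker's inequality. $\square$

### S2.2 The Three Cases

With no steering, (S2) and (S4) give, for every $s\in[0,1]$,
$$V_{l+1}\le\rho^2\{(1-s)^2V_l+s^2d/c_0\}+4r^2. \tag{S7}$$

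*The case $\rho<1$.* Taking $s=0$ gives
$$V_k\le4r^2d\rho^{2(k-2)}+\frac{4r^2}{1-\rho^2}.$$
Let $V=4r^2+4r^2/(1-\rho^2)$, and fix $T$ so large that the bound in Lemma S3 is at most $\delta^2$. Suppose that $d\le c\rho^{-2h}$ with $c=\rho^{2T+4}$. Since $d\ge1$, the index $k=h-T$ is at least $2$. Also $V_k\le V$, and so $\tau\le\delta$.

*The case $\rho=1$.* Write $v_i=V_{i+2}$ and take $s=1/(i+1)$ in (S7). This gives
$$(i+1)^2v_{i+1}\le i^2v_i+d/c_0+4r^2(i+1)^2.$$
Summing over $0\le i<n$ gives $v_n\le d/(c_0n)+4r^2n$.

Suppose that $d\le ch^2$ with $c\le1/64$, and take $n=\lceil\sqrt d\,\rceil$ and $k=n+2$. Then $k\le4\sqrt d\le h/2$ and $V_k\le(c_0^{-1}+8r^2)\sqrt d$. So Lemma S3 applies with
$$V/T\le2(c_0^{-1}+8r^2)\sqrt c,$$
and $\tau\le\delta$ if $c$ is small enough.

*The case $\rho>1$.* This is the usual Doeblin argument, as in [9]. It needs only the spectral norm bound and is valid for every $\rho$. Two mean inputs of an interior layer are at distance at most $2r\sqrt d$. Each of these $h-2$ layers therefore contracts total variation by a factor of at most
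$$1-2P(\xi>r\sqrt d/\sigma)\le1-e^{-Cd}.$$
Thus $\tau\le\exp\{-(h-2)e^{-Cd}\}$. If $d\le c\log h$ with $c\le1/(2C)$, then $\tau\le\exp\{-(h-2)/\sqrt h\}$. Since $d\ge1$ forces $h\ge e^{1/c}$, we get $\tau\le\delta$ for small enough $c$. $\square$

*Proof of Remark 2.* With no steering, $\|D_2\|\le2\sqrt d\,\|w_2\|_F$, and (S5) gives $\|D_{l+1}\|\le L\|w_{l+1}\|_F\|D_l\|$. The inequality of arithmetic and geometric means then gives $\|D_{h-1}\|\le2\sqrt d\,r\rho^{h-3}$. Comparing the conditional normal laws of $Y_{h-1}$ and $Y_{h-1}'$ bounds their total variation distance by
$$\frac{\mathbb E\|\Delta_{h-1}\|}{2\sigma}\le\frac{\sqrt d\,\|D_{h-1}\|}{2\sigma}\le\frac{dr\rho^{h-3}}{\sigma}.\qquad\square$$

## S3 Proofs of Theorem 2.3 and Theorem 2.1

### S3.1 Building Blocks

We use the following theorem of Hornik [19]. If $\phi$ is continuous, bounded and nonconstant, then the finite sums $\sum_i\alpha_i\phi(v_i^Tx+\beta_i)$ are dense in $L^1(\mu)$ for every finite measure $\mu$. They are also uniformly dense in the continuous functions on any compact set. We may therefore fix finite sums
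$$g(x)=\sum_i\alpha_i\phi(v_i^Tx+\beta_i),\qquad G(m)=\sum_i\alpha_i'\phi(v_i'm+\beta_i')$$
such that
$$P(|g(X)-J|>1/16)\le\delta/4,$$
$$|G(m)-k|\le1/16\quad\text{whenever }|m-k|\le1/4,\ k\in\{1,\dots,K\}.$$

An *evaluation layer* for $g$ has one group of $N$ neurons for each $i$, with mean input $v_i^TX+\beta_i$. Its *value* is $y=\sum_i\alpha_i\bar S_i$, where $\bar S_i$ is the average activation in group $i$. By Hoeffding's inequality, $|y-g(X)|\le1/16$ except with conditional probability $2e^{-cN}$. An evaluation layer for $G$ at a point $m$ is defined in the same way. Layer 1 will always be an evaluation layer for $g$. Its value satisfies
$$|y-J|\le1/8 \tag{S8}$$
except with probability $\delta/4+2e^{-cN}$.

A *register of size $n$ holding $m$* is a layer of $n$ neurons that all have mean input $m$. We use two connections of rank one.

- Writing $\lambda y$ from an evaluation layer into such a register takes a matrix of norm at most $\lambda\bar\alpha\sqrt{n/N}$, where $\bar\alpha=\max(\|\alpha\|,\|\alpha'\|)$.
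- A *relay* joins two registers of size $n$ by the matrix $(r/n)\mathbf 1\mathbf 1^T$, which has norm $r$. If the first holds $m$ and has average activation $\bar S$, the second holds $r\bar S$. This has mean $r\phi(m)$ and variance at most $r^2/n$.

**Lemma S4.** *Suppose that $H\ge1$ layers lie strictly between an evaluation layer and layer $h$, and let $\Sigma=\sum_{i=0}^{H-1}\rho^{2i}$. There is $C$ such that the following holds whenever $N\ge C\Sigma^2\rho^{-2H}$. These layers can be given width $N$ and incoming Frobenius norms at most $r$, and $w_h$ can be chosen, so that*
$$P\big(|Y_h/\Lambda-J|\ge1/2\ \big|\ X,y\big)\le\delta/2\quad\text{on the event (S8)}.$$

*Proof.* Write $m_0=\lambda y$ into a register of size $N$ and join the $H$ layers by relays. Let $m_{i+1}$ be $r$ times the average activation of the register holding $m_i$, for $0\le i<H$. Put $\bar m_0=m_0$ and $\bar m_{i+1}=r\phi(\bar m_i)$. All probabilities below are conditional on $(X,y)$.

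The map $r\phi$ is $\rho$-Lipschitz, and the error at each step has conditional mean zero. Hence
$$\mathbb E(m_{i+1}-\bar m_{i+1})^2\le\rho^2\,\mathbb E(m_i-\bar m_i)^2+r^2/N,$$
which gives $\mathbb E(m_H-\bar m_H)^2\le r^2\Sigma/N$. Next, $|\bar m_i|\le\rho^i|m_0|$, so the cubic bound of Lemma S1 gives
$$|\rho^{-H}\bar m_H-m_0|\le\sum_{i=0}^{H-1}\rho^{-i-1}|r\phi(\bar m_i)-\rho\bar m_i|\le C\Sigma|m_0|^3.$$

Take $\lambda=c_2/\sqrt\Sigma$. For a small constant $c_2$ we have $\lambda\bar\alpha\le r$, and
$$|\bar m_H/(\lambda\rho^H)-y|\le1/16\qquad\text{for all }|y|\le K+1.$$
By Chebyshev's inequality and the hypothesis on $N$,
$$P\big(|m_H-\bar m_H|>\lambda\rho^H/16\big)\le\frac{256r^2\Sigma^2}{c_2^2\rho^{2H}N}\le\frac\delta4.$$
Outside this event, $m_H/(\lambda\rho^H)$ is within $1/4$ of $J$. Since $w_h$ is unrestricted, we can set $Y_h=\Lambda m_H/(\lambda\rho^H)+\sigma e_h$, with $\Lambda$ so large that $P(\sigma|\xi|\ge\Lambda/4)\le\delta/4$. $\square$

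To reach logarithmic width we must restore the value repeatedly. Fix either of the two norms. An *amplifier* is a family of subnetworks of fixed depth, indexed by $n$, with widths $O(n)$ and weight norms at most $r$. It leads from a register of size $n$ holding $m$ to a register of size $n$ holding $m'$, and satisfies
$$P(|m'-F(m)|>t)\le Ce^{-cnt^2}\qquad\text{for all }m,\ n\text{ and }t>0, \tag{S9}$$
for a Lipschitz function $F$ with $F(0)=0$ and $\gamma:=F'(0)>1$.

**Lemma S5.** *If an amplifier exists for a norm, then the conclusion of Theorem 2.3 holds for that norm with width $O(\log h)$.*

*Proof.* Fix $\lambda>0$ with $\lambda\bar\alpha\le r$. A *cycle* starts at an evaluation layer with value $y$. It depends on two integers $j$ and $M$, and has three steps.

1. Write $\lambda y/\sqrt M$ into a register of size $MN$. The matrix has norm at most $\lambda\bar\alpha\le r$.
2. Apply the amplifier $j$ times, and let $\bar S$ be the average activation of the last register.
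3. Feed $m=\sqrt M\,\bar S/(L\gamma^j\lambda)$ into an evaluation layer for $G$.

The matrix in step 3 has rank one and norm
$$\|v'\|\sqrt N\cdot\frac{\sqrt M}{L\gamma^j\lambda}\cdot\frac1{\sqrt{MN}}=\frac{\|v'\|}{L\gamma^j\lambda}.$$
This does not depend on $M$ or $N$. Fix $j$ so that it is at most $r$.

The map $\phi\circ F^{\circ j}$ vanishes at $0$ and has derivative $L\gamma^j$ there. We can therefore fix $M$ so large that
$$\left|\frac{\sqrt M}{L\gamma^j\lambda}\,\phi\big(F^{\circ j}(\lambda y/\sqrt M)\big)-y\right|\le\frac1{16}\qquad\text{for all }|y|\le K+1.$$
Now $\lambda$, $j$ and $M$ are constants, and $F$ and $\phi$ are Lipschitz. So (S9) and Hoeffding's inequality give $|m-y|\le1/8$ for such $y$, except with conditional probability $Ce^{-cN}$.

If $y$ satisfies (S8), it follows that $|m-J|\le1/4$, and hence $|G(m)-J|\le1/16$. The value of the new evaluation layer thus satisfies (S8) again, except with conditional probability $Ce^{-cN}$.

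Run as many cycles as fit into layers $1,\dots,h-2$. The number $H\ge1$ of layers left before layer $h$ is at most the length of a cycle, which is a constant. Finish with Lemma S4. The total failure probability is at most $\delta/4+Che^{-cN}+\delta/2$. This is at most $\delta$ when $N$ is a large enough multiple of $\log h$. $\square$

### S3.2 Proof of Theorem 2.3

If $\rho\le1$, apply Lemma S4 to layer 1 with $H=h-2$, taking $N$ also large enough that $2e^{-cN}\le\delta/4$. The width is $O(\Sigma^2\rho^{-2H})$. This is $O(h^2)$ for $\rho=1$ and $O(\rho^{-2h})$ for $\rho<1$.

If $\rho>1$, Hoeffding's inequality shows that a relay is an amplifier for the Frobenius norm, with $F=r\phi$ and $\gamma=\rho$. Lemma S5 applies. $\square$

### S3.3 Proof of Theorem 2.1

The lower bound follows from (4) and Theorem 2.2 with $\delta=(\mathcal E_0-\varepsilon)/2$.

For the upper bound, let $f=dP_{XY}/d(P_X\otimes P_Y)$. If $J(X)$ indexes a finite partition of $\mathbb R^p$, then
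$$\mathcal E(J)=\tfrac12\big\|f-\mathbb E[f\mid J,Y]\big\|_{L^1},$$
where the expectation and the norm are taken under $P_X\otimes P_Y$. By martingale convergence, this tends to zero along refining partitions that generate the Borel sets. Fix $J$ with $\mathcal E(J)\le\varepsilon/4$.

Apply Theorem 2.3 with $\delta=\varepsilon/4$. If $q>1$, add $q-1$ neurons with zero weights to the last layer. Rounding gives a function $\hat J$ of $Z$ with $P(\hat J\ne J)\le\varepsilon/4$.

Let $Q_k=P_{Y|J=k}$, with $Q_k=P_Y$ when $P(J=k)=0$. Since $P_{Y|Z}=\mathbb E[P_{Y|X}\mid Z]$, convexity gives
$$\mathbb E\|P_{Y|Z}-Q_{\hat J}\|_{\rm TV}\le\mathbb E\|P_{Y|X}-Q_{\hat J}\|_{\rm TV}.$$
Therefore
$$\mathcal E(Z)\le2\,\mathbb E\|P_{Y|X}-Q_{\hat J}\|_{\rm TV}\le2\{\mathcal E(J)+P(\hat J\ne J)\}\le\varepsilon.\qquad\square$$

## S4 Proofs of Theorem 3.1 and Theorem 3.2

### S4.1 Proof of Theorem 3.1

Both $\phi'(r\psi(\sigma\xi))$ and $\psi'(\sigma\xi)$ are strictly decreasing functions of $|\xi|$, so $\chi>0$. Since $\chi$ is continuous in $r$, condition (5) holds in a neighborhood of $r=1/L$. The lower bound of order $\log h$ follows from (4) and the Doeblin argument in Section S2.2. By Lemma S5 and the argument of Section S3.3, it remains to build an amplifier for the spectral norm.

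Start from a register of size $n$ holding $m$, with activations $S_1,\dots,S_n$ and average $\bar S$. The next layer has two groups of $n$ neurons. All neurons in the first group have mean input $r\bar S$, and neuron $i$ of the second has mean input $r(S_i-\bar S)$. With $\Pi=\mathbf 1\mathbf 1^T/n$, the weight matrix is
$$w=r\begin{pmatrix}\Pi\\ I-\Pi\end{pmatrix},\qquad w^Tw=r^2I.$$
Let $\bar U_1$ and $\bar U_2$ be the average activations of the two groups. The layer after that is a register of size $n$ holding
$$m'=r(\bar U_1\cos\vartheta+\bar U_2\sin\vartheta).$$
Its weight matrix has rank one and norm $r$ for every angle $\vartheta$.

Replacing $\bar S$ by $\phi(m)$ changes each of $\bar U_1$ and $\bar U_2$ by at most $r\psi'(0)|\bar S-\phi(m)|$. After this replacement, each is an average of $n$ independent bounded variables. Their means are $\phi(r\phi(m))$ and
$$\Gamma(m)=\mathbb E\,\phi\big(r\psi(m+\sigma\xi)-r\phi(m)\big),$$
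respectively. Hoeffding's inequality thus gives (S9) with the Lipschitz function
$$F(m)=r\{\phi(r\phi(m))\cos\vartheta+\Gamma(m)\sin\vartheta\}.$$

Oddness gives $F(0)=0$, and differentiating under the expectation gives
$$\Gamma'(0)=r\,\mathbb E\big[\phi'(r\psi(\sigma\xi))\{\psi'(\sigma\xi)-L\}\big]=r\chi.$$
Hence $F'(0)=\rho^2\cos\vartheta+r^2\chi\sin\vartheta$. For the best $\vartheta$ this equals $(\rho^4+r^4\chi^2)^{1/2}$, which exceeds one by (5). $\square$

### S4.2 Proof of Theorem 3.2

We use two properties of maximal correlation. It does not increase when one argument is passed through a further channel. Also, by Witsenhausen's theorem [20], for independent pairs $(U_j,V_j)$ we have $R^2((U_j)_j,(V_j)_j)=\max_jR^2(U_j,V_j)$.

*Proof of (6).* Start the network from an arbitrary fixed mean input $A_2=a$, and let $f$ be the indicator of a Borel set. For $2\le l\le h-1$, define
$$f_l(Y_l)=\mathbb E[f(Y_{h-1})\mid Y_l],\qquad B_l=\mathbb E\operatorname{Var}(f_l(Y_l)\mid A_l).$$
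The functions $f_l$ do not depend on $a$.

Fix $l\le h-2$, condition on $A_l$, and write $w=w_{l+1}$. The vector $S=\Psi(Y_l)$ has independent coordinates, each distributed as $S_{a'}$ for some $a'\in\mathbb R$. Since $\|w\|_{\rm op}\le r$, we can generate the next layer as
$$Y_{l+1}=b_{l+1}+\frac wr(rS+\sigma\zeta)+\sigma\Big(I-\frac{ww^T}{r^2}\Big)^{1/2}\zeta',$$
where $\zeta$ and $\zeta'$ are independent standard normal vectors. Conditionally on $A_l$, the two properties above give
$$R^2(S,Y_{l+1})\le R^2(S,\ rS+\sigma\zeta)\le\eta.$$

As $\mathbb E[f_{l+1}(Y_{l+1})\mid S,A_l]=f_l(Y_l)$, this implies
$$\operatorname{Var}(f_l(Y_l)\mid A_l)\le\eta\operatorname{Var}(f_{l+1}(Y_{l+1})\mid A_l).$$
Take expectations and apply the law of total variance on the right. We get $B_l\le\eta(B_l+B_{l+1})$, that is, $B_l\le\kappa B_{l+1}$. Since $B_{h-1}\le1/4$, it follows that $B_2\le\kappa^{h-3}/4$ for every $a$.

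By Gaussian integration by parts and the Cauchy–Schwarz inequality,
$$\big\|\nabla_a\mathbb Ef_2(a+\sigma e_2)\big\|=\frac1\sigma\big\|\mathbb E[e_2f_2(a+\sigma e_2)]\big\|\le\frac{\sqrt{B_2}}\sigma\le\frac{\kappa^{(h-3)/2}}{2\sigma}.$$
Any two possible values of $A_2$ in (3) are at distance at most $2r\sqrt{d_1}$. This proves (6).

*Proof of (7).* Write $S=S_a$ and $V=rS+\sigma\xi'$. For bounded $f$, put $\bar f(t)=\mathbb Ef(t+\sigma\xi')$. As above, $\sigma^2\bar f'(t)^2\le\operatorname{Var}f(t+\sigma\xi')$. The Gaussian Poincaré inequality in $\xi$ gives
$$\operatorname{Var}\bar f(rS)\le r^2\sigma^2\psi'(0)^2\,\mathbb E\bar f'(rS)^2\le r^2\psi'(0)^2\,\mathbb E\operatorname{Var}(f(V)\mid S).$$
By the law of total variance, $\kappa\le r^2\psi'(0)^2$.

For the second bound we reduce to inputs with two values, a reduction known in general from [21]. Let $\mu$ be the law of $S$, and let $f(S)$ have mean zero and finite positive variance. Draw a pair $O=(s_0,s_1)$ whose density with respect to $\mu\otimes\mu$ is proportional to
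$$\{f(s_1)-f(s_0)\}\,\mathbf 1\{f(s_0)<0\le f(s_1)\}.$$
Then set $S=s_1$ with probability $\beta=-f(s_0)/\{f(s_1)-f(s_0)\}$, and $S=s_0$ otherwise. The positive and negative parts of $f$ have equal integrals, so $S\sim\mu$. Also $\mathbb E[f(S)\mid O]=0$.

Let $p_i$ be the $N(rs_i,\sigma^2)$ density. Bayes' rule gives
$$\mathbb E\big[\operatorname{Var}(f(S)\mid V,O)\,\big|\,O\big]=\operatorname{Var}(f(S)\mid O)\int\frac{p_0p_1}{(1-\beta)p_0+\beta p_1}.$$
The integral is convex in $\beta$, and by reflection it is symmetric about $1/2$. So it is smallest at $\beta=1/2$. With $t=r|s_1-s_0|/(2\sigma)\le r/\sigma$, its value there is
$$e^{-t^2/2}\,\mathbb E\operatorname{sech}(t\xi)\ge e^{-t^2/2}\,\mathbb Ee^{-t^2\xi^2/2}=\{(1+t^2)e^{t^2}\}^{-1/2}\ge\{(1+s)e^s\}^{-1/2}.$$

Conditioning on $O$ can only reduce the expected conditional variance, and $\mathbb E\operatorname{Var}(f(S)\mid O)=\operatorname{Var}f(S)$. Therefore
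$$\mathbb E\operatorname{Var}(f(S)\mid V)\ge\{(1+s)e^s\}^{-1/2}\operatorname{Var}f(S).$$
So $1-\eta\ge\{(1+s)e^s\}^{-1/2}$, which is the second bound in (7). $\square$
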